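# Capacity and Optimal Input Process of a Many-Receptor SiNW FET Molecular Receiver with Correlated 1/f Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In molecular communication (MC) with a silicon nanowire (SiNW) field effect transistor (FET) receiver, a binomial count of bound receptors is read through $1/f$ noise. The capacity formula in use treats this noise as white, and so depends on an arbitrary low-frequency cutoff. We keep the noise correlation and ask how the transmitter should then signal. We assume no inter-symbol interference, binding probabilities in a closed subinterval of $(0,1)$, and stationary Gaussian readout noise whose spectrum per receptor is fixed, square integrable and log-integrable. As the number of receptors grows, we determine the capacity up to a vanishing error. Exactly one stationary input process is asymptotically optimal, and every nearly optimal input is close to it. This process has independent symbols only when the noise is white. For band-limited $1/f$ noise with a small cutoff, its binding variances have covariance of exact order $t^{-4}$ at lags $t$ up to a fixed fraction of the cutoff time. The asymptotic capacity is concave in the logarithm of the link distance, and its maximizer does not depend on the spectrum.

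## I. Introduction

Molecular communication (MC) conveys messages through the release and detection of molecules. A SiNW FET receiver converts the charge of the ligands bound to its surface into a current [1]. This current carries two kinds of noise. Binding noise has a variance that depends on the transmitted symbol. Transistor noise is independent of the symbol, but its $1/f$ spectrum makes it strongly correlated from slot to slot.

Kuscu and Akan [2] treated the whole link as memoryless. Using Gaussian and small-noise approximations, they obtained an arcsine formula for the capacity and a single-letter optimal input. The formula is still used to evaluate new receivers [3], although correlated flicker noise now appears in receiver simulations [4]. It involves the total power of the $1/f$ noise, which is made finite in [2] by assuming one year of operation. If that time is increased without bound, the formula tends to $-\infty$.

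The closest capacity results that we know of concern memoryless channels. The Jeffreys prior is asymptotically optimal for a parameter of fixed dimension [5], a principle applied to ligand receptors in [6] and to general large receiver arrays in [7]. Bounds for memoryless signal-dependent noise are given in [8], [9]. For one block of fixed length, the Jeffreys principle suggests the input density (5) below. Under $1/f$ noise, however, this density describes a spin system with long-range interactions. Fixed-dimension results do not say whether long blocks select a single optimal input or several, or how far its memory extends.

In this paper, we answer these questions for the exact binomial model, in the limit of many receptors and under the assumptions of Section II. The key step is to use the logarithm of the number of released molecules as the variable. For every noise covariance, the negative logarithm of the Jeffreys density then has a strictly diagonally dominant Hessian. This gives uniqueness and stability of the optimal input, and leads to the $t^{-4}$ law for $1/f$ noise. We also prove that the formula of [2] is asymptotically exact for white noise and strictly too small otherwise.

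Several of our tools have precedents. Log-convexity of determinants in logarithmic variables is used for gradient fields in [10]. Our covariance upper bound is a form of the random-walk representation in [11]. Transportation inequalities are applied to the statistics of good codes in [12].

Section II describes the model. Section III derives the capacity and the optimal input process. Section IV studies that process and the effect of the system parameters, and Section V concludes.

## II. MC System Model

We use the slotted link of [2], with no inter-symbol interference. In slot $t$, the transmitter (TX) releases $X_t\in[N_{tx}^{min},N_{tx}^{max}]$ molecules, where $0<N_{tx}^{min}<N_{tx}^{max}<\infty$ and $X_t$ is treated as continuous. The receiver (RX), at distance $d$, samples the concentration $\alpha_{ch}X_t$, with $\alpha_{ch}=(3/2\pi e)^{3/2}d^{-3}$. If $K_D$ is the dissociation constant, the binding probability is

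$$p_t=\frac{e^{u_t}}{1+e^{u_t}},\qquad u_t=\ln\frac{\alpha_{ch}X_t}{K_D}.\tag{1}$$

It ranges over an interval $[a,b]\subset(0,1)$, and we regard it as the input. We write

$$v(p)=p(1-p),\qquad v_t=v(p_t),\qquad v_*=\min_{[a,b]}v,\qquad \kappa=\frac1{4v_*}.$$

RX has $N$ receptors. Given the input, the bound counts $B_t\sim\mathrm{Bin}(N,p_t)$ are independent. In units of the current due to one ligand, the output is

$$Y_t=B_t+\sqrt N\,Z_t.\tag{2}$$

Here $Z$ is an independent, centered, stationary Gaussian sequence with spectral density $S$ on $[-\frac12,\frac12]$. Integrals without limits are over this band. Throughout, we assume

$$\int S^2<\infty,\qquad \int\ln S>-\infty,\tag{3}$$

and $S$ does not depend on $N$. In the device model of [2], this scaling corresponds to enlarging the sensing area at fixed aspect ratio and receptor density. The main example is

$$S_\varepsilon(f)=s+\frac{A}{\max(|f|,\varepsilon)},\qquad A>0,\quad s\ge0,\quad 0<\varepsilon<\tfrac12.\tag{4}$$

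The amplitude $A$ is proportional to the oxide trap density, $s$ is an optional white floor, and $\varepsilon$ is the slot duration divided by the operation time.

Information is measured in nats. The capacity is $C_N(S)=\lim_n n^{-1}\sup I(p;Y)$, where the supremum is over input laws on $[a,b]^n$. The limit exists because these suprema are superadditive, as independent input blocks show. The letter $c$ denotes positive constants that depend only on $a,b$, unless stated otherwise.

Let $T_n(g)$ be the $n\times n$ Toeplitz matrix with symbol $g\ge0$. We use three standard facts, each valid when the functions involved are integrable.

- **(T1)** Szegő's theorem [13]: $n^{-1}\ln\det T_n(g)\to\int\ln g$.
- **(T2)** $T_n(g)^{-1}\preceq T_n(1/g)$. This follows by a Schur complement from positivity of the matrix symbol $\left(\begin{smallmatrix}g&1\\1&1/g\end{smallmatrix}\right)$.
- **(T3)** $\operatorname{tr}\varphi(T_n(g))\le n\int\varphi(g)$ for convex $\varphi$. This is Jensen's inequality, applied to each eigenvector.

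## III. Capacity

For an $n\times n$ matrix $T\succeq0$, put $V=\operatorname{diag}(v_1,\dots,v_n)$ and $G=(T+V)^{-1}$. Define

$$U_T(p)=\tfrac12\ln\det(T+V),\qquad \mathcal Z_T=\int_{[a,b]^n}e^{-U_T}dp,\qquad \mu_T(dp)=\frac{e^{-U_T(p)}}{\mathcal Z_T}\,dp.\tag{5}$$

When $T=T_n(S)$, we write $U_n$, $\mu_n$ and $F_n=n^{-1}\ln\mathcal Z_T$. If $\nu$ has differential entropy $h(\nu)$, then

$$h(\nu)-\mathbb E_\nu U_n=nF_n-D(\nu\|\mu_n).\tag{6}$$

We compare input laws by the per-symbol Wasserstein distance $\mathcal W_n$. Its square is the minimum of $n^{-1}\mathbb E|p-p'|^2$ over all couplings.

Two elementary facts will be used repeatedly. First, if the difference of two potentials has oscillation at most $\omega$, then the relative entropy between the normalized densities is at most $\omega$. Second, for $0\prec M'\preceq M$ and $L\succeq0$,

$$0\le\ln\frac{\det(M+L)}{\det(M'+L)}\le\ln\frac{\det M}{\det M'}.\tag{7}$$

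Indeed, if $L$ is replaced by $rL$, the middle term has $r$-derivative $\operatorname{tr}[((M+rL)^{-1}-(M'+rL)^{-1})L]\le0$.

### A. Convexity in the log-concentration

Since $dp_i=v_i\,du_i$, the density of $\mu_T$ in the variables $u$ is proportional to $e^{-\Phi}$, where

$$\Phi=U_T-\sum_i\ln v_i.$$

Put $z_i=1-2p_i$, $K=V^{1/2}GV^{1/2}$ and $k_i=K_{ii}$. Derivatives with respect to $u$ satisfy $\partial_iv_i=v_iz_i$ and $\partial_iz_i=-2v_i$. It follows that

$$\partial_i\Phi=(\tfrac12k_i-1)z_i,\qquad \partial_jk_i=\delta_{ij}k_iz_i-K_{ij}^2z_j.$$

The Hessian of $\Phi$ therefore has entries

$$\Phi_{ii}=\tfrac12k_i(1-k_i)z_i^2+(2-k_i)v_i,\qquad \Phi_{ij}=-\tfrac12K_{ij}^2z_iz_j\quad(i\ne j).\tag{8}$$

We have $0\preceq K\preceq\mathbf I$, hence $K^2\preceq K$, and so $\sum_{j\ne i}K_{ij}^2\le k_i(1-k_i)$. We also have $|z_j|\le1$ and $v_i=\frac14(1-z_i^2)\ge\frac12|z_i|(1-|z_i|)$. Consequently,

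$$\Phi_{ii}-\sum_{j\ne i}|\Phi_{ij}|\ \ge\ v_i+(1-k_i)\Big[v_i-\tfrac12k_i|z_i|(1-|z_i|)\Big]\ \ge\ v_i\ \ge\ v_*.\tag{9}$$

This margin depends on neither $n$ nor $T$. In particular, $\nabla^2\Phi\succeq v_*\mathbf I$.

Talagrand's inequality, in the form proved in [14], states the following. If $\mu$ has density $e^{-\Phi}$ on a convex set and $\nabla^2\Phi\succeq\lambda\mathbf I$, then every $\nu$ can be coupled to $\mu$ with $\mathbb E|u-u'|^2\le2D(\nu\|\mu)/\lambda$. Since $dp_i/du_i\le\frac14$, we obtain

$$8v_*\,n\,\mathcal W_n(\nu,\mu_T)^2\le D(\nu\|\mu_T).\tag{10}$$

### B. Long blocks

Define

$$\eta_n=\frac1{2n}\ln\det T_n(S+v_*)-\frac12\int\ln(S+v_*).$$

By (T3) and (T1), $\eta_n\ge0$ and $\eta_n\to0$. Split $p\in[a,b]^m$ into consecutive blocks $p^{(j)}$ of lengths $n_j$. We claim that

$$0\le\sum_jU_{n_j}(p^{(j)})-U_m(p)\le\sum_jn_j\eta_{n_j}.\tag{11}$$

The middle expression is the relative entropy between $\mathcal N(0,T_m(S)+V)$ and the product of its block marginals. Both laws arise from the corresponding laws with $V=v_*\mathbf I$ by adding independent noise of covariance $V-v_*\mathbf I$. By data processing, the expression is at most its value at $V=v_*\mathbf I$. That value is $\sum_jn_j\eta_{n_j}-m\eta_m$, which proves (11).

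Exponentiating and integrating (11) gives

$$\sum_jn_jF_{n_j}\le mF_m\le\sum_jn_j(F_{n_j}+\eta_{n_j}).$$

Hence the limit

$$F(S)=\lim_{n\to\infty}\frac1n\ln\int_{[a,b]^n}\frac{dp}{\sqrt{\det(T_n(S)+V)}}\tag{12}$$

exists, and $F_n\le F(S)\le F_n+\eta_n$ for every $n$.

We next construct a limiting input. Concatenate independent blocks of law $\mu_m$ and shift the result by a uniform random offset. This gives a stationary law on $[a,b]^{\mathbb Z}$. Let $P^*$ be a weak subsequential limit as $m\to\infty$, and let $P_n^*$ be its marginal on $n$ consecutive slots. Along the subsequence, $P_n^*$ is the limit of the average of the marginals of $\mu_m$ on its $m-n+1$ windows of length $n$.

Fix $n$ and a residue modulo $n$. The windows starting at that residue, with at most two shorter blocks, partition $\{1,\dots,m\}$. By (11), the relative entropy of $\mu_m$ with respect to the product of the corresponding $\mu_{n_j}$ is at most $m\eta_n+O_n(1)$. Relative entropy with respect to a product dominates the sum of the relative entropies of the marginals. Summing over residues, the window marginals have average relative entropy at most $n\eta_n+o(1)$ with respect to $\mu_n$. Convexity, lower semicontinuity and (10) yield

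$$D(P_n^*\|\mu_n)\le n\eta_n,\qquad 8v_*\mathcal W_n(P_n^*,\mu_n)^2\le\eta_n.\tag{13}$$

### C. Achievable rate

Let the input $\nu$ have finite differential entropy. We bound the output entropy by data processing, as in [8], [9]. A uniform input on $[0,1]^n$ makes $B$ uniform on $\{0,\dots,N\}^n$, so

$$H(B)\ge h(\nu)+n\ln(N+1).$$

Let $\xi$ be an independent uniform vector on $[-\frac12,\frac12]^n$. Then $h(Y+\xi)\ge h(B+\xi)=H(B)$. Given $p$, the vector $Y+\xi$ has covariance $N(T_n(S)+V)+\mathbf I/12$. The Gaussian maximum-entropy bound gives

$$h(Y+\xi\mid p)\le\frac n2\ln(2\pi eN)+\mathbb E_\nu U_n+\frac n{24v_*N}.$$

Using $I(p;Y)\ge I(p;Y+\xi)$ and (6), we find

$$\frac1nI(p;Y)\ge\frac12\ln\frac N{2\pi e}+F_n-\frac1nD(\nu\|\mu_n)-\frac1{24v_*N}.\tag{14}$$

### D. Upper bound

Now let $\nu$ be arbitrary, possibly discrete, and let $N\ge3$. Define

$$\rho_N=\frac{\ln N}{\sqrt N}+\int\ln\Big(1+\frac{S+S^{-1}}{\sqrt N}\Big).\tag{15}$$

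By (3) and dominated convergence, $\rho_N\to0$.

*Changing the spectrum.* Suppose $S'\le S''$, and realize the output $Y''$ as $Y'$ plus independent noise. Then $p\to B\to Y'\to Y''$ is a Markov chain, and

$$I(p;Y')-I(p;Y'')=I(p;Y'\mid Y'')\le I(B;Y'\mid Y'')=I(B;Y')-I(B;Y'').$$

Since $h(Y')\le h(Y'')$, this implies

$$0\le I(p;Y')-I(p;Y'')\le\frac12\ln\frac{\det T_n(S'')}{\det T_n(S')}.\tag{16}$$

Set $S_1=\min(S,\sqrt N)$ and $S_2=S_1+N^{-1/2}$, and let $\tilde Y$ be the output for $S_2$. Apply (16) to the pairs $S_1\le S$ and $S_1\le S_2$. By (T3) with $\varphi(x)=\ln(1+N^{-1/2}/x)$, and because $1/S_1\le S+1/S$,

$$I(p;Y)\le I(p;\tilde Y)+n\rho_N.\tag{17}$$

*Conditional entropy.* Write $\tilde Y=B+N^{1/4}\zeta+\sqrt NZ^{(1)}$, where $\zeta$ is standard white Gaussian noise and $Z^{(1)}$ has spectrum $S_1$.

By Rio's theorem [15], a sum of independent centered variables $\chi_k$ can be coupled to a centered Gaussian of equal variance with mean squared error at most $c_0\sum\mathbb E\chi_k^4/\sum\mathbb E\chi_k^2$, where $c_0$ is absolute. Thus, given $p$, each $B_i$ can be coupled to $\Gamma_i\sim\mathcal N(Np_i,Nv_i)$ with $\mathbb E(B_i-\Gamma_i)^2\le c_0$. Joint convexity of relative entropy gives

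$$D(B_i+N^{1/4}\zeta_i\,\|\,\Gamma_i+N^{1/4}\zeta_i)\le\frac{c_0}{2\sqrt N}.$$

These relative entropies add over $i$, and adding $\sqrt NZ^{(1)}$ cannot increase the total. Relative entropy with respect to the Gaussian of the same mean and covariance equals the entropy deficit. Therefore

$$h(\tilde Y\mid p)\ge\frac n2\ln(2\pi eN)+\mathbb E_\nu U_{T_n(S_2)}-cn\rho_N.$$

By (7) and (T3),

$$U_{T_n(S_2)}\ge U_{T_n(S_1)}\ge U_n-n\eta_n-\frac n2\int\ln\frac{S+v_*}{S_1+v_*},$$

and the last integral is at most $\rho_N$. Hence

$$h(\tilde Y\mid p)\ge\frac n2\ln(2\pi eN)+\mathbb E_\nu U_n-n\eta_n-cn\rho_N.\tag{18}$$

*Output entropy.* We map the output back into the input box. Put $y=\tilde Y/N$, $\tau^2=(\frac14+\int S_2)/N$ and $w=\tau\sqrt{\ln N}$. By Hoeffding's lemma,

$$\Pr(|y_i-p_i|>x\tau)\le2e^{-x^2/2},\qquad \mathbb E(y_i-p_i)^2\le\tau^2.$$

The inequality $\min(x,1)\le\log_2(1+x)$ gives $\int S_1\le2\sqrt N\rho_N$. Thus $\tau^2\le4\rho_N/\sqrt N$, and $\tau\le w\le2\rho_N$.

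Let $\phi:\mathbb R\to(a,b)$ be the increasing bijection with derivative

$$\phi'(x)=\frac{b-a}{b-a+2w+2\tau}\exp\Big(-\frac{\operatorname{dist}(x,[a-w,b+w])}\tau\Big).$$

It is 1-Lipschitz, and $|\phi(x)-x|\le w+\tau$ on $[a,b]$. Let $\hat\nu$ be the law of the vector with entries $\hat p_i=\phi(y_i)$. Then

$$\big(\mathbb E(\hat p_i-p_i)^2\big)^{1/2}\le\min(1,6\rho_N).\tag{19}$$

The tail bound gives

$$-\mathbb E\ln\phi'(y_i)\le\frac{2(w+\tau)}{b-a}+\int_{\sqrt{\ln N}}^\infty2e^{-x^2/2}dx\le c\rho_N.$$

Changing variables, we obtain

$$h(\tilde Y)\le n\ln N+h(\hat\nu)+cn\rho_N.\tag{20}$$

*Combining the bounds.* We have $|\partial U_n/\partial p_i|\le G_{ii}/2\le1/(2v_*)$. By (19), $\mathbb E_\nu U_n$ and $\mathbb E_{\hat\nu}U_n$ therefore differ by at most $cn\rho_N$. Equations (6), (17), (18) and (20) give

$$\frac1nI(p;Y)\le\frac12\ln\frac N{2\pi e}+F_n-\frac1nD(\hat\nu\|\mu_n)+\eta_n+c\rho_N.$$

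Apply the triangle inequality along $\nu,\hat\nu,\mu_n,P_n^*$. With (10), (13) and (19), it yields

$$\frac1nD(\hat\nu\|\mu_n)\ge\frac{8v_*}3\mathcal W_n(\nu,P_n^*)^2-\eta_n-c\rho_N.$$

These two inequalities and $F_n\le F(S)$ prove (22) below. Equations (13) and (14) show that $P^*$ attains the lower bound in (21).

Finally, let $P\ne P^*$ be stationary, so that $\mathcal W_k(P_k,P_k^*)>0$ for some $k$. Restricting a coupling to disjoint blocks gives

$$n\mathcal W_n(P_n,P_n^*)^2\ge\lfloor n/k\rfloor\,k\,\mathcal W_k(P_k,P_k^*)^2.$$

By (22), $P$ loses a fixed positive rate for all large $N$. We have proved the following.

**Theorem 1.** *For the channel (2) under assumption (3), and for all $N\ge3$,*

$$-\frac1{24v_*N}\le C_N(S)-\frac12\ln\frac N{2\pi e}-F(S)\le c\rho_N.\tag{21}$$

*For every $n$ and every input law $\nu$ on $[a,b]^n$,*

$$\frac1nI(p;Y)\le\frac12\ln\frac N{2\pi e}+F(S)-2v_*\mathcal W_n(\nu,P_n^*)^2+2\eta_n+c\rho_N.\tag{22}$$

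*Among stationary inputs that do not depend on $N$, $P^*$ is the only one whose information rate is $C_N(S)-o(1)$ as $N\to\infty$.*

Inequality (22) also covers inputs that depend on $N$, including the uniform law on a codebook. For the spectrum (4) with $A,s$ fixed, $S_\varepsilon+1/S_\varepsilon$ is at most a constant times $1/|f|$. Hence $\rho_N=O(\ln N/\sqrt N)$, uniformly in the cutoff.

## IV. Results

We first examine the optimal input. We then compare the capacity with the memoryless formula, and finally study distance and noise level. Numerical values refer to Table I.

**Table I. Default parameters from [2] and derived quantities**

| Quantity | Value |
|---|---|
| $N_{tx}^{min}$, $N_{tx}^{max}$ | $10^8$, $10^9$ |
| Distance $d$ | $250\ \mu$m |
| Dissociation constant $K_D$ | $5\times10^{18}\ \mathrm m^{-3}$ |
| Binding range $[a,b]$ | $[0.086,\ 0.485]$ |
| $\kappa$ | $3.18$ |

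### A. Memory of the optimal input

Let $\gamma_t=\operatorname{Cov}_{P^*}(v_0,v_t)$. Since $v$ is bounded and Lipschitz, an optimal coupling shows that, for every $\nu$ and $t<n$,

$$\Big|\frac1n\sum_{i=1}^{n-t}\big(\operatorname{Cov}_\nu(v_i,v_{i+t})-\gamma_t\big)\Big|\le c\,\mathcal W_n(\nu,P_n^*).\tag{23}$$

It therefore suffices to bound covariances under $\mu_T$, uniformly in $n$.

*Lower bound.* Let $\lambda$ be the law of $v(p)$ for $p$ uniform on $[a,b]$. Under $\mu_T$, the vector $(v_i)$ has density proportional to $e^{-U_T}$ with respect to $\lambda^{\otimes n}$. For $i\ne j$,

$$-\frac{\partial^2U_T}{\partial v_i\partial v_j}=\frac12G_{ij}^2\ge0,$$

so this density is log-supermodular. For such a density, increasing functions are nonnegatively correlated, and their conditional expectations increase with the conditioned coordinates [16]. Thus $\operatorname{Cov}(v_i,v_j)$ is at least the mean of the conditional covariance given all other coordinates.

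Fix those coordinates. The determinant of $T+V$ is affine in each of $v_i,v_j$, with nonnegative coefficients. It therefore varies by a factor of at most $\kappa^2$, while its $(i,j)$ cofactor is constant. It follows that the conditional density $g$ of $(v_i,v_j)$ is at least $1/\kappa$. Also, the minimum $g_0$ of $G_{ij}^2$ is at least $\kappa^{-4}$ times its maximum.

For $x>x'$ and $y>y'$, integrating the mixed derivative of $\ln g$ gives

$$g(x,y)g(x',y')-g(x,y')g(x',y)\ge\frac{g_0}{2\kappa^2}(x-x')(y-y').$$

Multiply by $(x-x')(y-y')$ and integrate against $\lambda^{\otimes4}$ over this region. The left side becomes the conditional covariance. We obtain

$$\operatorname{Cov}_{\mu_T}(v_i,v_j)\ge\frac{\operatorname{Var}(\lambda)^2}{2\kappa^6}\,\mathbb E_{\mu_T}G_{ij}^2.\tag{24}$$

By (13) and (23), $\gamma_t\ge0$ for all $t$.

Suppose that $\gamma_t=0$ for all $t\ge1$, and take $T=T_n(S)$. By (24), for each fixed $k\ne0$, the average over $i$ of $\mathbb EG_{i+k,i}^2$ tends to zero. Let $r_k$ be the autocovariances of $Z$. Consider the $(i+t,i)$ entry of $(T+V)G=\mathbf I$. Since $G_{ii}\ge1/(r_0+\frac14)$ and $\|G\|\le1/v_*$, it gives, for $m>t$ and $m<i\le n-m$,

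$$\frac{|r_t|}{r_0+\frac14}\le(r_0+\tfrac14)\sum_{0<|k|\le m}|G_{i+k,i}|+\frac1{v_*}\Big(\sum_{|k|>m}r_{t-k}^2\Big)^{1/2}.$$

Take expectations and average over $i$. Let $n\to\infty$, and then $m\to\infty$. By (3), $r_t=0$ for every $t\ge1$, so the noise is white. Conversely, white noise gives $\eta_n=0$, and then $P_n^*=\mu_n$ is a product law.

*Upper bound.* We need a simple path estimate. Let $P_1,\dots,P_m$ be symmetric nonnegative matrices with row sums at most one and off-diagonal entries at most $|k-l|^{-r}$. Then

$$(P_m\cdots P_1)_{ij}\le m^{r+1}|i-j|^{-r}\qquad(i\ne j).\tag{25}$$

Indeed, some step of each path has length at least $|i-j|/m$. There are $m$ choices for that step, and its weight is at most $(m/|i-j|)^r$. The portions before and after it each have total weight at most one.

Assume now that $|G_{kl}|\le\Lambda|k-l|^{-2}$ for all $k\ne l$ and all inputs. Fix $i$ and $\delta>0$. Run two Langevin diffusions $u,u'$ in the $u$-box, with normal reflection [17] and with potentials $\Phi$ and $\Phi-\delta v_i$. Give them the same starting point and the same Brownian motion. Their laws converge to the normalized densities $e^{-\Phi}$ and $e^{-\Phi+\delta v_i}$.

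The difference $u'-u$ is continuous and of finite variation. Put $x_k=|u_k'-u_k|$, and let $\bar\Phi$ be the Hessian averaged along the segment from $u$ to $u'$. Reflection can only decrease $x_k$, and $\bar\Phi$ retains the margin $v_*$ in (9). Hence, in the integrated sense,

$$\dot x_k\le-v_*x_k+\sum_{l\ne k}|\bar\Phi_{kl}|(x_l-x_k)+\delta\mathbf 1_{k=i}.$$

By (8), $|\bar\Phi_{kl}|\le\Lambda^2|k-l|^{-4}$. Put $R=3\Lambda^2$, and let $P$ be the time-dependent symmetric stochastic matrix with off-diagonal entries $|\bar\Phi_{kl}|/R$. The inequality becomes

$$\dot x\le-(R+v_*)x+RPx+\delta e_i.$$

Iterate its variation-of-constants form. The remainder vanishes because $x$ is bounded and $R/(R+v_*)<1$. By (25), for $j\ne i$ and at all times,

$$x_j\le\delta\,|i-j|^{-4}\sum_{m\ge1}\frac{m^5R^m}{(R+v_*)^{m+1}}.$$

The same bound holds for the difference between the two equilibrium means of $v_j$. Dividing by $\delta$ and letting $\delta\to0$ gives

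$$\operatorname{Cov}_{\mu_T}(v_i,v_j)\le c(\Lambda,v_*)\,|i-j|^{-4}.\tag{26}$$

*The $1/f$ spectrum.* Let $S=S_\varepsilon$. For the rest of this subsection, constants may also depend on $A$ and $s$, but not on $n$ or $\varepsilon$. Set

$$Q=T_n\big(\max(|f|,\varepsilon)/A\big),\qquad T=s\mathbf I+Q^{-1}.$$

By (T2), $T\preceq T_n(S_\varepsilon)$. By (7) and (T1), for fixed $\varepsilon$,

$$0\le U_n-U_T\le\tfrac12\ln\big(\det T_n(S_\varepsilon-s)\det Q\big)=o(n).$$

Thus $\mathcal W_n(\mu_T,P_n^*)\to0$ by (10) and (13), and we may use $\mu_T$ in (23).

Computing Fourier coefficients gives $4AQ=\mathbf I-\Pi+\Xi$, where, for $t=|i-j|$,

$$\Pi_{ij}=\frac{4}{\pi^2t^2}\mathbf 1_{t\text{ odd}},\qquad \Xi_{ij}=\frac{4\sin^2(\pi\varepsilon t)}{\pi^2t^2},$$

with $\Pi_{ii}=0$ and $\Xi_{ii}=4\varepsilon^2$. The row sums of $\Pi$ are at most one. Those of $\Xi$ are at most $4\varepsilon$, and its entries are at most $4\varepsilon^2$.

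Put $W=(V+s\mathbf I)^{-1}$ and $J=(\mathbf I+4AW)^{-1}$. The diagonal entries of $J$ lie in a fixed interval $[\theta_0,\theta]\subset(0,1)$. The Woodbury identity gives

$$G=W-4A\,W\Sigma_\varepsilon W,\qquad \Sigma_\varepsilon=(J^{-1}-\Pi+\Xi)^{-1}=\sum_{m\ge0}\big(J(\Pi-\Xi)\big)^mJ.$$

Take $\varepsilon$ so small that $\theta(1+4\varepsilon)\le\sqrt\theta$. The series is then dominated entrywise by $\sum_m\theta^{m/2}P^m$, where $P=(\Pi+\Xi)/(1+4\varepsilon)$. Estimate (25) with $r=2$ yields

$$|(\Sigma_\varepsilon)_{ij}|\le c(1+t)^{-2}.\tag{27}$$

The same bound holds for $\Sigma_0$, defined by setting $\Xi=0$.

All terms in the series for $\Sigma_0$ are nonnegative. For odd $t$, keep the one-step path. For even $t>0$ and $i<j$, keep the path $i\to i+1\to j$. In both cases $(\Sigma_0)_{ij}\ge c^{-1}t^{-2}$. By (27), the entries of $\Sigma_0-\Sigma_\varepsilon=\Sigma_0\Xi\Sigma_\varepsilon$ have absolute value at most $c\varepsilon^2$.

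Consequently, for every input, $|G_{ij}|\le ct^{-2}$ for all $t\ge1$, and $|G_{ij}|\ge c^{-1}t^{-2}$ for $1\le t\le1/(c\varepsilon)$. Substituting these bounds into (24) and (26), and using (23), gives (28) below.

Two further consequences follow. An input with independent symbols has zero covariances, so by (23) it stays away from $P^*$ whenever some $\gamma_t>0$. By (22), it then loses a fixed rate. Also, if $b<\frac12$, then $X_t$ is a function of $v_t$ with derivative between two positive constants. Nonnegative correlation of increasing functions makes $\operatorname{Cov}_{\mu_T}(X_i,X_j)$ comparable to $\operatorname{Cov}_{\mu_T}(v_i,v_j)$, and the argument for (23) applies to $X$ as well. We have proved the following.

**Theorem 2.** *Under (3), $\gamma_t\ge0$ for all $t$, and $P^*$ has independent symbols if and only if $S$ is almost everywhere constant. For any other $S$, there is $\delta_0>0$ such that, for all large $N$, inputs with independent symbols have information rate at most $C_N(S)-\delta_0$.*

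*For the spectrum (4), there are $\varepsilon_0,c_1,c_2>0$, depending only on $a,b,A,s$, such that for $\varepsilon\le\varepsilon_0$,*

$$\gamma_t\le c_2t^{-4}\quad(t\ge1),\qquad \gamma_t\ge c_1t^{-4}\quad(1\le t\le c_1/\varepsilon).\tag{28}$$

*If $b<\frac12$, the covariance of $X_t/N_{tx}^{max}$ satisfies bounds of the same form.*

The default range in Table I satisfies $b<\frac12$. The optimal TX thus correlates the sizes of its releases over many slots, although neither diffusion nor binding has memory in this model.

### B. Single-letter bounds and the cutoff

For white noise $S\equiv\sigma^2$, the integral (12) factorizes. With $L=(1+4\sigma^2)^{-1/2}$, it gives

$$F_{\rm w}(\sigma^2)=\ln\big[\sin^{-1}(L(2b-1))-\sin^{-1}(L(2a-1))\big].\tag{29}$$

Together with (21), this proves the formula of [2] asymptotically for white noise, after correction of a sign misprint in its second denominator.

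For general $S$, let $\sigma^2=\int S$. Draw the $p_i$ independently with density proportional to $(\sigma^2+v)^{-1/2}$, and put $\bar g=\mathbb E(\sigma^2+v_i)^{-1}<\sigma^{-2}$. Then

$$e^{n(F_n-F_{\rm w})}=\mathbb E\Big[\det\big(\mathbf I+(\sigma^2\mathbf I+V)^{-1}T_n(S-\sigma^2)\big)^{-1/2}\Big].$$

The determinant is affine in each $(\sigma^2+v_i)^{-1}$, so its mean is $\det T_n(1+\bar g(S-\sigma^2))$. Jensen's inequality and (T1) give

$$F(S)-F_{\rm w}(\sigma^2)\ge-\frac12\int\ln\big(1+\bar g(S-\sigma^2)\big).\tag{30}$$

By strict concavity of the logarithm, the right side is positive unless $S$ is constant.

For an upper bound, define

$$\Psi(v)=\int\ln(S+v),\qquad F_+=\ln\int_a^be^{-\Psi(v(p))/2}\,dp.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{-r(T+V)}\le\operatorname{tr}(e^{-rT}e^{-rV})$. Inserting it into $\ln x=\int_0^\infty(e^{-r}-e^{-rx})\,dr/r$ gives

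$$\ln\det(T+V)\ge\sum_i[\ln(T+v_i\mathbf I)]_{ii}.$$

For $T=T_n(S)$, apply (T2) in the representation $\ln x=\int_0^\infty\big(\frac1{1+r}-\frac1{x+r}\big)dr$. It shows that the $i$th summand is at least $\Psi(v_i)$. Hence $F(S)\le F_+$.

Next use independent symbols with density $q(p)=e^{-\Psi(v(p))/2-F_+}$. Concavity of $\ln\det$ gives $\mathbb EU_n\le\frac12\ln\det T_n(S+\mathbb E_qv)$. By (6) and (T1), $F(S)\ge F_+-\Delta$, where

$$\Delta=\tfrac12\big[\Psi(\mathbb E_qv)-\mathbb E_q\Psi(v)\big]\le\tfrac12\big[\ln\mathbb E_qv-\mathbb E_q\ln v\big]\le\frac{(\ln\kappa)^2}{16}.$$

The first inequality holds because $\Psi(v)-\ln v$ is convex. The second is Hoeffding's lemma applied to $\ln v$.

Finally, for $\varepsilon'<\varepsilon$ we have

$$\frac12\int\ln\frac{S_{\varepsilon'}}{S_\varepsilon}\le\frac12\int_{-\varepsilon}^{\varepsilon}\ln\frac\varepsilon{|f|}\,df=\varepsilon.$$

With (16) and (T1), this gives the last statement of the following theorem.

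**Theorem 3.** *Under (3),*

$$F_+-\Delta\le F(S)\le F_+,\qquad 0\le\Delta\le(\ln\kappa)^2/16.\tag{31}$$

*Moreover, $F(S)\ge F_{\rm w}(\int S)$, with equality only for white noise. For the spectrum (4), every $N$ and all $0<\varepsilon'<\varepsilon$,*

$$0\le C_N(S_\varepsilon)-C_N(S_{\varepsilon'})\le\varepsilon.\tag{32}$$

For Table I, (31) determines $F$ to within $0.13$ bit for every admissible spectrum. By (14), this also bounds the asymptotic loss of the independent input $q$. The gain from input memory is therefore positive but small in this setting.

The gain from accounting for noise memory can be much larger. For (4), the noise power is $s+2A(1+\ln\frac1{2\varepsilon})$, so (29) diverges like $-\frac12\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$. By (32), the true capacity converges. When $s=0$ and $A\to\infty$, $\Psi(v)-\int\ln S$ tends to zero uniformly for $v\le\frac14$, and (31) gives

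$$F(S_\varepsilon)-F_{\rm w}\Big(\int S_\varepsilon\Big)\longrightarrow\frac12\ln\Big(1+\ln\frac1{2\varepsilon}\Big)-\frac12+\varepsilon.$$

With 100 s slots and one year of operation, this is about $1.1$ bits per use.

### C. Distance and noise level

Fix $N_{tx}^{min}$, $N_{tx}^{max}$ and $K_D$. By (1), each $u_i$ ranges over $[\bar u-\beta,\bar u+\beta]$, where $\beta=\frac12\ln(N_{tx}^{max}/N_{tx}^{min})$, $\bar u=3\ln(d^*/d)$, and

$$d^*=\sqrt{\frac3{2\pi e}}\left(\frac{\sqrt{N_{tx}^{min}N_{tx}^{max}}}{K_D}\right)^{1/3}.\tag{33}$$

Scale the spectrum to $e^\vartheta S$. Expanding in the principal submatrices $T_{\mathcal I}$ of $T_n(S)$ gives

$$e^{-\Phi}=\prod_i\sqrt{v_i}\;\Big(\sum_{\mathcal I\subseteq\{1,\dots,n\}}e^{\vartheta|\mathcal I|}\det T_{\mathcal I}\prod_{i\in\mathcal I}v_i^{-1}\Big)^{-1/2}.\tag{34}$$

The function $1/v_i=4\cosh^2(u_i/2)$ is even and log-convex, and sums of log-convex functions are log-convex. So (34) is jointly log-concave in $(u,\vartheta)$. Prékopa's theorem [18] states that marginals of log-concave functions are log-concave. It follows that $F_n$, and hence $F$, is jointly concave in $(\bar u,\vartheta)$. Both are even in $\bar u$.

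To see that the maximizer is unique, let $g_i$ be the marginal density of $u_i$. Differentiating the limits of integration gives

$$\frac{\partial F_n}{\partial\bar u}=\frac1n\sum_i\big[g_i(\bar u+\beta)-g_i(\bar u-\beta)\big].$$

By (34), $g_i$ depends on $u_i$ only through $v_i$. Moreover, $g_i/\sqrt{v_i}$ is nondecreasing and $g_i/v_i$ is nonincreasing in $v_i$. Thus $g_i$ varies by a factor of at most $\kappa$, so $g_i\ge1/(2\beta\kappa)$. For $\bar u>0$, these facts give

$$\frac{\partial F_n}{\partial\bar u}\le-\frac1{2\beta\kappa}\left(1-\frac{\cosh((\bar u-\beta)/2)}{\cosh((\bar u+\beta)/2)}\right)<0.$$

This bound is continuous in $\bar u$ and independent of $n$. Therefore $F$ is strictly decreasing for $\bar u>0$.

**Theorem 4.** *Under (3), with the release range and $K_D$ fixed, $F(e^\vartheta S)$ is jointly concave in $(\ln d,\vartheta)$. It is invariant under $d\mapsto(d^*)^2/d$. For every such spectrum, its unique maximizer in $d$ is (33).*

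For Table I, $d^*\approx167\ \mu$m. This explains the peak at intermediate distances observed numerically in [2]. Ionic strength and trap density enter our model only through $S$, so they change the height of this peak but not its location.

## V. Conclusion

We determined the many-receptor capacity of an interference-free MC link whose FET receiver has correlated Gaussian noise satisfying (3). A diagonal dominance property in the log-concentration shows that the asymptotically optimal stationary input is unique and stable. Under $1/f$ noise with a small cutoff, that input has $t^{-4}$ memory up to a fixed fraction of the cutoff time, and lowering the cutoff below $\varepsilon$ changes the capacity by at most $\varepsilon$ nats. For colored noise, the constant $F$ is given by a limit with computable error bounds rather than in closed form. The distance that maximizes it is explicit and is the same for every admissible spectrum.
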